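# INTEGRALITY GAPS AND EMPTY CORES IN LIFTS OF 0-1 NETWORK GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we prove a converse to the usual duality argument for the nonemptiness of the core. We study the integer programming games of Gamble and Pazgal, in which players control constraints, when all variables are 0-1. The relevant linear program convexifies each player's problem separately. We show that it has no integrality gap if and only if every lift of the game has a nonempty core. A lift is obtained by copying the players and reconnecting the copies, without changing anyone's constraints or payoffs. When there is a gap, three coalitions suffice to show that some lift has an empty core. Thus a class of 0-1 games that is closed under lifts can guarantee a nonempty core only if linear programming duality always supplies a core allocation. We also characterize, by a parity condition on complements and substitutes, the games whose lifts have nonempty cores under every linear change of the objective.

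## 1. Introduction

Many proofs that an optimization game has a nonempty core follow one pattern. One finds a linear program with the same value as the grand coalition, and pays the players according to an optimal dual solution. This is the method of Shapley and Shubik [1972] for assignment games, of Owen [1975] for production games and of Kalai and Zemel [1982] for flow games. Gamble and Pazgal [1995] gave it a general form suited to networks. In their model each player controls some constraints, and a coalition may use a variable only if it controls every constraint in which that variable occurs. They observed that an integer game of this kind has a nonempty core whenever its relaxation has no gap.

It is natural to ask whether a class of network games can have nonempty cores for any other reason. For packing games with a 0-1 matrix and a right hand side of ones it cannot, by Theorem 9 of Gamble and Pazgal and by Deng, Ibaraki and Nagamochi [1999]. Goemans and Skutella [2004] proved the corresponding result for facility location, and Du, Fang, Liu, Lu and Wu [2026] extended these results to a class of nonlinear objectives. In these games the dual constraints can be read off from the constraints defining the core. This breaks down when players can use several variables at once. Already a b-matching game may have both a gap and a nonempty core (Biró, Kern, Paulusma and Wojuteczky [2018]).

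We show that for 0-1 variables such examples always depend on the way the players happen to be connected. We allow each player arbitrary constraints and an arbitrary payoff function, provided that doing nothing is feasible and pays zero. We use the relaxation that convexifies each player's problem. Our main theorem says that if this relaxation has a gap, then some *lift* of the game has an empty core. A lift contains several copies of each player. Each copy has the same constraints, payoffs and kinds of neighbors as the original. The objective is not perturbed, and no nondegeneracy is assumed. Moreover, the players of the lift can be divided into three groups $A,B,C$ with

$$v(A\cup B)+v(B\cup C)+v(A\cup C)>2\,v(A\cup B\cup C).$$

So every gap, however complicated the fractional optimum, leads to the obstruction familiar from the three person majority game. A class of games that is defined by the types of players it admits is closed under lifts. In such a class, guaranteeing a nonempty core is the same as guaranteeing a competitive equilibrium.

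The idea of testing the core on copies of a game goes back to Edgeworth; see Debreu and Scarf [1963], Owen [1975] and Samet and Zemel [1984]. In their replicas any copies may pool their resources. Allowing this in a network would give the players new variables and new constraints, and would in general leave the class under study. In a lift the connections are fixed, so a single set of connections must both support the blocking coalitions and frustrate the grand coalition. This is the main difficulty. Lifts, or graph covers, were used by Vontobel and Koetter [2005] to turn fractional solutions into integer ones, and we use their idea in Section 5.

Section 2 describes the model. Section 3 derives the main theorem from a combinatorial statement, which is proved in Section 4. Section 5 identifies the core allocations that come from dual solutions. Section 6 determines which mixtures of complements and substitutes guarantee a nonempty core in all lifts under all linear changes of the objective. Section 7 shows that the main theorem fails for general integer variables, and that a large gap need not make any lift far from stable.

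## 2. The Network Game and Its Lifts

A *game* $(N,v)$ consists of a finite set $N$ of players and a real function $v$ on the subsets of $N$ with $v(\emptyset)=0$. We write $w(S)=\sum_{i\in S}w_i$. The *core* is the set of $w\in\mathbb R^N$ with $w(N)=v(N)$ and $w(S)\ge v(S)$ for all $S\subseteq N$.

### The Model

A *network* $G$ has a finite set $N$ of players and a finite set $J$ of 0-1 variables. Each player $i$ has

- a set $J_i\subseteq J$ of variables,
- a feasible set $R_i\subseteq\{0,1\}^{J_i}$ with $0\in R_i$,
- a payoff function $f_i:R_i\to\mathbb R$ with $f_i(0)=0$.

We assume that each set $N_j=\{i\mid j\in J_i\}$ is nonempty. For $x\in\{0,1\}^J$ let $x^i$ be its restriction to $J_i$. Call $x$ *feasible for* $S$ if $x^i\in R_i$ for $i\in S$ and $x^i=0$ for $i\notin S$. The game of $G$ is

$$v(S)=\max\Big\{\sum_{i\in S}f_i(x^i)\ \Big|\ x\text{ is feasible for }S\Big\}.$$

This includes the Gamble-Pazgal game of $\max\{cx\mid Ax\le b,\ x\in\{0,1\}^J\}$, where $b\ge0$ and $A$ has no zero column. There $J_i$ consists of the variables occurring in the rows of player $i$, the set $R_i$ is cut out by these rows, and each $c_j$ is credited to one member of $N_j$.

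The relaxation of the grand coalition's problem is

$$\text{(P)}\qquad \max\Big\{\sum_{i\in N}\sum_{d\in R_i}f_i(d)\mu_i(d)\ \Big|\ \mu\ge0,\ \ \sum_d\mu_i(d)=1,\ \ \sum_d\mu_i(d)d_j=x_j\ \ \forall i,\ j\in J_i\Big\},$$

and its dual is

$$\text{(D)}\qquad \min\Big\{w(N)\ \Big|\ w_i\ge f_i(d)+p_i\cdot d\ \ \forall i,\ d\in R_i;\ \ \sum_{i\in N_j}p_{ij}=0\ \ \forall j\Big\}.$$

Let $v_P$ be their common value. We say that $G$ has a *gap* if $v(N)<v_P$.

For a linear objective, (P) is the ordinary relaxation whenever each player's own inequalities define an integral polytope in the unit cube. This is the case for matching, b-matching and flow constraints. In general the convexification is needed: a lone player with a knapsack constraint has a nonempty core, however weak that constraint is as a relaxation.

Let $(w,p)$ be feasible in (D), and put $D_i=\{d\in R_i\mid f_i(d)+p_i\cdot d=w_i\}$. The prices of each variable sum to zero, so every $x$ feasible for $S$ satisfies

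$$\sum_{i\in S}f_i(x^i)=\sum_{i\in S}\big(f_i(x^i)+p_i\cdot x^i\big)\le w(S),\tag{1}$$

with equality if and only if $x^i\in D_i$ for all $i\in S$. In particular there is no gap exactly when a *competitive equilibrium* exists. By this we mean prices that sum to zero on each variable, together with an $x$ such that every $x^i$ maximizes $f_i(d)+p_i\cdot d$ over $R_i$.

### Lifts

An *$n$-lift* of $G$ has $n$ copies of every player and $n$ copies of every variable. For each pair $(i,j)$ with $j\in J_i$, choose a bijection between the copies of $i$ and the copies of $j$. A copy of $i$ has feasible set $R_i$ and payoff $f_i$, with each $j\in J_i$ replaced by the copy matched to it. We write $\tilde N$ for the players of a lift and continue to write $v$ for its game.

A lift of a lift is a lift, and so is a disjoint union of lifts. Copying optimal solutions of (P) and (D) shows that the relaxation of an $n$-lift has value $nv_P$, and that the copied dual solution is optimal.

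The following classes are closed under lifts: b-matching games in graphs or hypergraphs with each edge used at most once, unit capacity flow games played by the nodes, and trading networks with valuations from a given domain. Each remains closed if we bound the degrees or require the underlying graph to be simple or bipartite.

## 3. The Core of Lifted Games

We begin with an example. There are two players and four variables $x_{rs}$, $r,s\in\{0,1\}$, each worth 1. The first player can use variables from only one row, and the second from only one column. Then $v(N)=1$, while $x_{rs}=1/2$ gives $v_P=2$. Single players are worth 0, so the core is nonempty.

Now take copies $A_a$ of the first player and $B_a$ of the second, for $a\in\mathbb Z_3$. Let $A_a$ share its variable $(r,s)$ with $B_{a+r-s}$. The coalition $\{A_t,A_{t-1},B_t,B_{t-1}\}$ earns 4 when $A_{t-r}$ takes row $r$ and $B_{t-s}$ takes column $s$. The grand coalition could earn 6 only if every player took a full row or column. The number of players taking row 0 would then equal both the number taking column 0 and the number taking column 1. This is impossible, since the last two numbers sum to 3. Hence the grand coalition earns at most 5. The three coalitions contain each player twice and $12>2\cdot5$, so this lift has an empty core.

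Our main result is that every gap can be exposed in this way.

***Theorem 1:*** For every network $G$ the following are equivalent.

(a) $G$ has no gap.

(b) Every lift of $G$ has a nonempty core.

(c) In every lift of $G$, every partition of $\tilde N$ into three (possibly empty) groups $A,B,C$ satisfies $v(A\cup B)+v(B\cup C)+v(A\cup C)\le2v(\tilde N)$.

The proof rests on a statement in which neither payoffs nor prices appear.

A *system* consists of a finite set $\Omega$ of *ports*, partitioned into pairs $\{k,\bar k\}$ called *links*, and a nonempty set $\Phi\subseteq\{0,1\}^\Omega$ of *patterns*. A pattern $\varphi$ *agrees* on the link $\{k,\bar k\}$ if $\varphi_k=\varphi_{\bar k}$. The system is *solvable* if some pattern agrees on every link. A *fractional solution* is a probability distribution on $\Phi$ under which $\varphi_k$ and $\varphi_{\bar k}$ have the same mean for every $k$.

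A *fragment* is a finite nonempty set of *nodes*, each carrying a copy of $\Omega$, together with a set of *joints*. A joint ties port $k$ of some node to port $\bar k$ of the same or another node. No port lies in two joints. The fragment is *closed* if every port lies in one.

- A *solution* of a fragment assigns a pattern to each node so that the two ends of every joint have the same value.
- A *marking* gives each node three positions, indexed by $\mathbb Z_3$. Two of them hold patterns. The third is blank and counts as the zero vector. In each position, the two ends of every joint must have the same value. Different nodes may be blank in different positions.

A fragment is *critical* if it has a marking but no solution.

***Theorem 2:*** A system that has a fractional solution but is not solvable has a closed critical fragment.

We prove Theorem 2 in the next section.

**Proof of Theorem 1:** Fix an optimal solution $(w,p)$ of (D), with its sets $D_i$, and copy it to every lift.

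If (a) holds, copying an optimal $x$ gives $v(\tilde N)\ge nv_P=w(\tilde N)$ in any $n$-lift. By (1), $w$ is in the core, so (b) holds. Adding the core constraints of the three coalitions shows that (b) implies (c).

Now suppose that $G$ has a gap. Form a system with one link for each pair $(i,j)$ with $j\in J_i$. One port of this link belongs to the player $i$ and the other to the variable $j$. A pattern is obtained by choosing, with no consistency requirement, a vector $d^i\in D_i$ for each player and a value $x_j\in\{0,1\}$ for each variable. On the link $(i,j)$ the player's port gets the value $d^i_j$ and the variable's port gets $x_j$.

A pattern agreeing on all links would give $v(N)=w(N)$ by (1). So the system is not solvable. On the other hand, let $(\mu,x)$ be optimal in (P). By complementary slackness each $\mu_i$ is supported on $D_i$. Draw $d^i$ from $\mu_i$, and let variable $j$ equal 1 with probability $x_j$. This is a fractional solution.

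Theorem 2 gives a closed critical fragment, say with $n$ nodes. Place one copy of each player and each variable at every node. The joints of the link $(i,j)$ match the copies of $i$ with the copies of $j$, so they define an $n$-lift. By (1), a vector that is feasible for $\tilde N$ and earns $w(\tilde N)$ would give a solution of the fragment. Hence $v(\tilde N)<w(\tilde N)$.

For $a\in\mathbb Z_3$, let $S_a$ consist of the players at the nodes that are not blank in position $a$. Give each variable the value it has in position $a$ of its node. By the definition of a marking, each copy of $i$ in $S_a$ then sees a vector of $D_i$, and each copy outside $S_a$ sees 0. So $v(S_a)=w(S_a)$ by (1). Every player lies in exactly two of these coalitions, and therefore

$$v(S_0)+v(S_1)+v(S_2)=2w(\tilde N)>2v(\tilde N).$$

The complements of the $S_a$ partition $\tilde N$, so (c) fails. Q.E.D.

Remarks:

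1. Let a class of networks be closed under lifts. By Theorem 1, all its games have nonempty cores if and only if all its networks have competitive equilibria. In that case (D) yields $v(N)$ and a core allocation in polynomial time, when the $f_i$ are given as tables of rational numbers. So if computing $v(N)$ from such tables is NP-hard on the class, then the class contains a game with an empty core, unless P = NP. Roughgarden and Talgam-Cohen [2015] drew conclusions of this kind for competitive equilibria.

2. Suppose that some members of $N$ are public constraints, which belong to every coalition and receive no payment, and that every variable involves a genuine player. This leaves $v(\tilde N)$ unchanged and cannot lower the worth of the three coalitions. So a gap still forces an empty core in some lift.

3. Theorem 1 also holds for covering games, with the inequalities of the core and of (c) reversed. Here each $R_i$ is nonempty and closed upward, $c\ge0$, and a coalition pays $\min\{cx\mid x\in\{0,1\}^J,\ x^i\in R_i\ \forall i\in S\}$. The relaxation requires $x^i\in\operatorname{conv}R_i$. Its value is unchanged if $x^i$ is only required to dominate a point of $\operatorname{conv}R_i$. Duality therefore gives $p\ge0$ with $\sum_{i\in N_j}p_{ij}=c_j$, such that the numbers $w_i=\min_{d\in R_i}p_i\cdot d$ sum to the value of the relaxation. Every coalition $S$ costs at least $w(S)$. Take $D_i$ to be the set of minimizers. The vector in position $a$ of a marking then costs exactly $w(S_a)$, and the rest of the proof is unchanged.

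## 4. Critical Fragments

We first give two ways of producing marked fragments.

A *half solution* of a fragment assigns an ordered pair $(\varphi,\psi)$ of patterns to each node, so that $\varphi+\psi$ has the same value at the two ends of every joint. A joint is *straight* if the first patterns have the same value at its two ends. The second patterns then do too.

***Lemma 3:*** Let $H$ be a fragment with a half solution. There is a marked fragment $H^3$, with three nodes $u_0,u_1,u_2$ for each node $u$ of $H$, in which each joint of $H$ is replaced by a perfect matching between the copies of its two ends. For a straight joint, copies with equal subscripts are matched.

**Proof:** Let $u$ have the pair $(\varphi,\psi)$. At $u_a$ put $\varphi$ in position $a$ and $\psi$ in position $a+1$. For a straight joint, match equal subscripts. At any other joint one end, say at $u$, shows the values $(1,0)$, and the other end, at $u'$, shows $(0,1)$. Match $u_a$ with $u'_{a-1}$. Both ends then show 1 in position $a$ and 0 elsewhere. Q.E.D.

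***Lemma 4:*** If some fractional solution is positive on every pattern, then every marked fragment extends to a closed marked fragment.

**Proof:** The fractional solutions form a rational polytope, so there is a rational one, $\nu$, that is positive on every pattern. Let $q\nu$ be integral, and let the fragment $H$ have $h$ nodes. For every $a\in\mathbb Z_3$ and every pair $(\varphi,\psi)$ of patterns, take $hq^2\nu(\varphi)\nu(\psi)$ nodes with $\varphi$ in position $a$ and $\psi$ in position $a+1$. Each kind of node occurs at least $h$ times, so we can place $H$, with its marking, among these nodes.

The number of nodes showing a given triple of values at port $k$ is determined by the mean of $\varphi_k$ under $\nu$. It is therefore the same for $k$ and $\bar k$. The joints of $H$ use up equally many ports from each side. Tie the remaining ports in pairs that show equal triples. Q.E.D.

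**Proof of Theorem 2:** We use induction on the number of links. A system without links is solvable, so there is nothing to prove in that case.

*Step 1: Reductions.* The frequencies of the patterns in a solution of a closed fragment form a fractional solution. Hence we may discard all patterns that have probability zero in every fractional solution. After this, some fractional solution $\nu$ is positive on every pattern. By Lemma 4 it now suffices to find any critical fragment, closed or not.

Delete a link $e$ and restrict the patterns to the remaining ports. The smaller system has a fractional solution. If it is not solvable, it has a critical fragment by induction. Restore the ports of $e$, leave them untied, and extend each pattern of the marking to a member of $\Phi$. This gives a critical fragment of the original system.

We may therefore assume that for each link $e$ there is a pattern $\varphi^e$ that agrees on all other links. It does not agree on $e$.

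*Step 2: Pins.* Say that a port $k\in e$ is *up* in a pattern $\varphi$ if $\varphi_k=\varphi^e_k$, and *down* otherwise. Since $\varphi^e$ does not agree on $e$, the two ends of a joint have the same value exactly when one is up and the other is down. Let

$$\delta_e(\varphi)=(\text{number of ports of }e\text{ that are up in }\varphi)-1.$$

Then $\varphi$ agrees on $e$ if and only if $\delta_e(\varphi)=0$. So the vector $\delta(\varphi)$ is never zero, it has mean zero under $\nu$, and $\delta(\varphi^e)$ is the unit vector $1_e$.

Suppose that no pattern has $\delta=-1_e$ for any $e$. We can then *pin* a port $k\in e$ of a node $u$ as follows. Add a new node, tie its port $\bar k$ to port $k$ of $u$, and on every link other than $e$ tie its two ports to each other. In any solution the new node must have $\delta=1_e$, so $k$ is down at $u$.

If $k$ is down in both patterns of $u$ in a half solution, we extend the half solution by giving the new node the pair $(\varphi^e,\varphi^e)$. All the new joints are straight. Hence in $H^3$ each of the three copies of the port has its own pin, and is down in every solution.

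Given a solution of $H^3$, let $U(u,k)$ be the number of copies of $u$ at which $k$ is up. Every joint of $H$ satisfies

$$U(u,k)+U(u',\bar k)=3.\tag{2}$$

*Step 3: The case in which some pattern has $\delta\le0$.* Choose such a pattern $\varphi$ for which $B=\{e\mid\delta_e(\varphi)=-1\}$ has the fewest elements, and let $e\in B$. Build $H$ from one node $u$ with the pair $(\varphi,\varphi^e)$.

- On each link outside $B$, tie the two ports of $u$ together. These joints are straight.
- On each link of $B\setminus\{e\}$, pin the port that is down in $\varphi^e$. It is also down in $\varphi$. Pins are needed only if $|B|\ge2$, and then the choice of $B$ makes them available.
- Tie the two ports of $e$ together. Both are down in $\varphi$ and up in $\varphi^e$, so $\varphi+\varphi^e$ equals 1 at both.

This is a half solution, so $H^3$ is marked. In a solution of $H^3$, each copy of $u$ has $\delta=0$ outside $B$ and $\delta\le0$ on $B\setminus\{e\}$. By the choice of $B$ it cannot have $\delta_e=0$. Thus the three values of $\delta_e$ are all $\pm1$. By (2) they sum to zero, which is impossible. So $H^3$ is critical.

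From now on no pattern has $\delta\le0$. In particular pins are available.

*Step 4: A branching node.* Let $\mathcal I$ be the family of sets of ports that are all down in some one pattern. It is closed under taking subsets. Call a set a *transversal* if it has exactly one port from each link. We have three facts.

- No transversal is in $\mathcal I$, since no pattern has $\delta\le0$.
- The set $T_e$ of ports that are down in $\varphi^e$ is in $\mathcal I$. It has one port from each link other than $e$.
- Every single port is in $\mathcal I$. Indeed $\delta_e$ has mean zero and $\nu(\varphi^e)>0$, so some pattern has $\delta_e=-1$.

We claim that $\mathcal I$ is not the family of independent sets of a matroid. Rado's theorem (Rado [1942]) says that a family of sets in a matroid has an independent system of distinct representatives if the union of any $t$ of them has rank at least $t$. Under $\nu$, the expected number of down ports on any $t$ links is $t$. So the union of these links contains a member of $\mathcal I$ of size $t$. If $\mathcal I$ were a matroid it would therefore contain a transversal, which proves the claim.

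A nonempty family closed under subsets is a matroid as soon as the augmentation axiom holds for all members $I,I'$ with $|I\setminus I'|=1$ and $|I'\setminus I|=2$ (Schrijver [2003], Section 39.1). Hence there are a set $L$ and distinct ports $k,l,l'$ outside $L$ with

$$L\cup\{k\},\ L\cup\{l,l'\}\in\mathcal I,\qquad L\cup\{k,l\},\ L\cup\{k,l'\}\notin\mathcal I.$$

A *branching node* is a node $u$ with all ports of $L$ pinned. Give it one pattern that is down on $L\cup\{k\}$, and hence up at $l$ and $l'$. Give it a second pattern that is down on $L\cup\{l,l'\}$, and hence up at $k$. Each of $k,l,l'$ is up in exactly one of the two. In a solution, $k$ cannot be down together with $l$ or with $l'$. So after tripling,

$$U(u,k)+U(u,l)\ge3,\qquad U(u,k)+U(u,l')\ge3.\tag{3}$$

*Step 5: A strongly connected graph.* A *circuit* is a minimal set of ports not in $\mathcal I$. Every circuit has at least two members. Form a directed graph on $\Omega$ with an arc $g\to\bar h$ whenever $g$ and $h$ are distinct members of a circuit. (It resembles the implication graph of Aspvall, Plass and Tarjan [1979].) We show that it is strongly connected.

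The arc $g\to\bar h$ is accompanied by $h\to\bar g$. So the map $g\mapsto\bar g$ reverses arcs and permutes the strong components. Let $Z$ be a strong component that no arc leaves. Then $Z$ and $\bar Z$ are equal or disjoint, and

$$\text{if a circuit contains }g\in Z,\text{ all its other members lie in }\bar Z.\tag{4}$$

Suppose that $Z\cap\bar Z=\emptyset$, and let $e$ be a link meeting $Z$. The set $Z\cup(T_e\setminus(Z\cup\bar Z))$ is a transversal, so it contains a circuit. This circuit is not contained in $T_e$, so it meets $Z$. By (4) it meets $\bar Z$. But the transversal does not meet $\bar Z$, a contradiction.

Suppose next that $Z=\bar Z\ne\Omega$. Take a link $e$ outside $Z$ and a link $e'$ inside $Z$. The set $(T_e\cap Z)\cup(T_{e'}\setminus Z)$ is a transversal, so it contains a circuit. By (4) this circuit lies entirely inside or entirely outside $Z$. It is then contained in $T_e$ or in $T_{e'}$, again a contradiction. Hence $Z=\Omega$.

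*Step 6: Wires.* Take two different untied ports in a fragment with a half solution, say $g$ at $u$ and $h$ at $u'$. Suppose that each is up in exactly one of the two patterns of its node. We connect them by a *wire*, which preserves the half solution and forces

$$U(u,g)+U(u',h)\le3.\tag{5}$$

By Step 5 there is a directed path $\bar g=k_0\to k_1\to\dots\to k_r=h$. If $r=0$, tie the two ports directly and apply (2).

Otherwise, for $s=1,\dots,r$, choose a circuit $C_s$ containing the distinct ports $k_{s-1}$ and $\bar k_s$. Add a node $t_s$, and pin there all other ports of $C_s$. Give $t_s$ one pattern that is down on $C_s\setminus\{k_{s-1}\}$ and one that is down on $C_s\setminus\{\bar k_s\}$. Since $C_s\notin\mathcal I$, each of $k_{s-1}$ and $\bar k_s$ is up in exactly one of these patterns. For the same reason, every solution of the tripled fragment satisfies

$$U(t_s,k_{s-1})+U(t_s,\bar k_s)\ge3.\tag{6}$$

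Tie $g$ at $u$ to $k_0$ at $t_1$. For $s<r$ tie $\bar k_s$ at $t_s$ to $k_s$ at $t_{s+1}$. Finally tie $\bar k_r$ at $t_r$ to $h$ at $u'$. At each end of these joints the two patterns sum to 1, so we still have a half solution. Adding the $r+1$ equations (2) and subtracting the $r$ inequalities (6) gives (5).

*Step 7: The critical fragment.* Take two branching nodes $u$ and $u'$. At each of them, connect $l$ to $l'$ by a wire. Connect $k$ at $u$ to $k$ at $u'$ by a third wire. The resulting fragment $H$ has a half solution, so $H^3$ is marked.

In a solution of $H^3$, inequalities (3) and (5) give

$$2U(u,k)\ge6-U(u,l)-U(u,l')\ge3.$$

So $U(u,k)\ge2$, and in the same way $U(u',k)\ge2$. This contradicts (5) for the third wire. Hence $H^3$ is critical. Q.E.D.

## 5. Core Allocations and Dual Solutions

Even when there is no gap, the core may contain allocations that come from no dual solution. Gamble and Pazgal gave conditions that exclude them, and Vazirani [2023] asks how they arise in b-matching games. For 0-1 games, lifts give a simple description: they are the allocations that can be blocked after the players are copied and reconnected. This is the network form of the limit theorems of Owen and of Samet and Zemel.

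***Theorem 5:*** A core allocation $w$ of $G$ is part of an optimal solution $(w,p)$ of (D) if and only if its copy is in the core of every lift. There is a single lift, depending only on the sets $R_i$, on which it is enough to test this.

**Proof:** If $(w,p)$ is optimal then $v_P=w(N)=v(N)$, and the first part of the proof of Theorem 1 applies.

For the converse, let $K$ be the cone of all $(\lambda,x)$ with $\lambda\ge0$ and $\sum_d\lambda_i(d)d_j=x_j$ for all $i$ and $j\in J_i$. By Farkas' lemma, some $p$ makes $(w,p)$ feasible in (D) if and only if

$$\sum_{i,d}\lambda_i(d)\big(w_i-f_i(d)\big)\ge0\quad\text{for all }(\lambda,x)\in K.\tag{7}$$

The cone $K$ is generated by finitely many integer vectors. For such a generator, take $n\ge\max_i\sum_d\lambda_i(d)$ copies of everything. Assign each $d\in R_i$ to $\lambda_i(d)$ copies of $i$, and let $S$ consist of all the copies so used. Assign 0 to the other players. Set exactly $x_j$ copies of $j$ equal to 1. For each $(i,j)$ choose a bijection that matches equal values.

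In the resulting lift $v(S)\ge\sum_{i,d}\lambda_i(d)f_i(d)$. So the core constraint of $S$ gives the inequality in (7) for this generator. If the copy of $w$ is in the core of the disjoint union of these lifts, then (7) holds. The feasible solution $(w,p)$ is optimal because $w(N)=v(N)\le v_P$. Q.E.D.

## 6. Complements and Substitutes

So far the objective has been fixed. We now let its linear part vary, and obtain a condition that can be read off from the individual players. A *variant* of $G$ is a lift in which an arbitrary linear function has been added to the payoff of each copy of each player.

Call $G$ *reduced* if (P) has a feasible solution with all $\mu_i(d)$ and all $x_j$ positive. Averaging over copies turns a feasible vector of a lift into a feasible solution of (P). So a vector $d$ or a variable that can never be positive in (P) is never used in any lift. Deleting all of these leaves a reduced network.

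Following the approach of Baldwin and Klemperer [2019], we describe a player by the ways in which demand can change. A *switch* of $i$ is a pair $\{d,d'\}$ that is the exact set of maximizers of $f_i(d)+p\cdot d$ for some $p$. Two different variables are *complements* for $i$ if some switch changes both in the same direction. They are *substitutes* for $i$ if some switch changes them in opposite directions. A pair may be both, or neither.

An *odd walk* is a cyclic sequence $i_1,j_1,\dots,i_t,j_t$ with $i_s\ne i_{s+1}$ and $j_{s-1}\ne j_s$, together with a labeling. Each pair $j_{s-1},j_s$ is labeled, correctly, as complements or as substitutes for $i_s$, and an odd number of the pairs are labeled substitutes. Players and variables may otherwise repeat.

***Theorem 6:*** For a reduced network $G$ the following are equivalent.

(a) Every variant of $G$ has a nonempty core.

(b) No variant of $G$ has a gap.

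(c) $G$ has no odd walk.

Parity conditions are known to give integrality or equilibrium in several special settings. See Yannakakis [1985] for $0,\pm1$ matrices, Sun and Yang [2006] and Teytelboym [2014] for groups of goods, and Weller, Rowland and Sontag [2016] for pairwise interactions. Theorem 6 allows arbitrary 0-1 constraints, and shows that the condition is necessary even for the core.

**Proof:** The variants of $G$ are closed under lifts, so (a) and (b) are equivalent by Theorem 1.

*(c) implies (b).* Adding linear functions does not change the switches, and an odd walk of a lift projects to an odd walk of $G$. So it suffices to show that a network without odd walks has no gap.

Take the system from the proof of Theorem 1 and number its links $1,\dots,m$. Let $Q_0$ be the convex hull of the patterns. It is the product of the polytopes $\operatorname{conv}D_i$ and one segment for each variable. Let $Q_s$ be the set of points of $Q_0$ that agree on the first $s$ links. The fractional solution shows that $Q_m\ne\emptyset$. We prove by induction that all vertices of $Q_s$ are patterns. The system is then solvable, and there is no gap.

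Let link $s$ be $\{k,\bar k\}$, and suppose that a vertex $y$ of $Q_s$ is not a pattern. Then $y$ lies inside an edge $[\varphi,\psi]$ of $Q_{s-1}$ that crosses the hyperplane $y_k=y_{\bar k}$. The ends of this edge are patterns. So $y$ is its midpoint, and $z=\varphi-\psi$ satisfies $z_k=-z_{\bar k}\ne0$.

Any two vertices of a 0-1 polytope are joined by a path of edges along which no coordinate changes twice (Naddef [1989]). To find one, pass to the face fixing the coordinates on which they coincide, move along any edge of that face, and repeat. For each player $i$, choose such a path between the $i$-parts of $\psi$ and $\varphi$, inside the smallest face of $\operatorname{conv}D_i$ containing the $i$-part of $y$. Each edge of the path is a switch, since a small change of $p_i$ makes its ends the only maximizers.

Call the set of ports changed by one of these edges a *block*. The ports of a variable on which $\varphi$ and $\psi$ differ also form a block. The blocks partition the support of $z$. The point $y$ can move a little in both directions, within $Q_0$, along the restriction of $z$ to any union of blocks.

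Join two ports in the support of $z$ if they lie in one block or form one of the first $s-1$ links. If $z'$ is the restriction of $z$ to a connected component, then $y\pm\epsilon z'\in Q_{s-1}$ for small $\epsilon$. As $y$ lies inside an edge of $Q_{s-1}$, the vector $z'$ is a multiple of $z$. So there is only one component.

A shortest path from $k$ to $\bar k$ alternates between blocks and links, beginning and ending with a block. Together with link $s$ it gives a cyclic sequence of players and variables of the required form. Along the path, the sign of $z$ can change only inside a player's block. Label such a step substitutes if the sign changes and complements otherwise. Since $z_k=-z_{\bar k}$, we have an odd walk, a contradiction.

*(b) implies (c).* Take an odd walk, and let $\{d_s,d'_s\}$ be the switch that justifies the label at $i_s$. Form the system of Theorem 1 with $R_i$ in place of $D_i$. As $G$ is reduced and $0\in R_i$, drawing all components independently gives a fractional solution that is positive on every pattern.

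Take nodes $u^1,\dots,u^t$. Give $u^s$ two patterns in which $i_s$ uses $d_s$ and $d'_s$ respectively, and $j_s$ has the values 0 and 1 respectively. Tie the variable $j_s$ at $u^s$ to the player $i_s$ at $u^s$ and to the player $i_{s+1}$ at $u^{s+1}$. The two patterns sum to 1 at every tied port, so this is a half solution.

Lemmas 3 and 4 give a closed marked fragment, and hence a lift. Call the three copies of $i_s$ and the three copies of $j_s$ that come from $u^s$ *special*. Let $y$ be half the sum of the three vectors in the marking. Each player sees in $y$ the midpoint of two feasible vectors. For a special copy of $i_s$ these are $d_s$ and $d'_s$.

Add a linear function to each payoff so that the player's part of $y$ lies in the convex hull of the maximizers. This is done by subtracting a supergradient of the concave envelope of $f_i$. For a special copy of $i_s$, choose the function so that the maximizers are exactly $d_s$ and $d'_s$. The relaxation of this variant attains the sum of the players' maxima.

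If there were no gap, some 0-1 vector would give every player a maximizer. Let $m_s$ be the number of special copies of $j_s$ that equal 1 in this vector. Then $m_s=m_{s-1}$ at a pair labeled complements, and $m_s=3-m_{s-1}$ at a pair labeled substitutes. Going around the walk gives $m_t=3-m_t$, which is impossible. Q.E.D.

As an application consider trading networks. A *type* is a real function, vanishing at $\emptyset$, on all subsets of a finite set of *purchases* and *sales*. A *domain* $\Gamma$ is a set of types closed under the addition of linear functions. In a $\Gamma$-network every player has a type from $\Gamma$. Each variable is either a purchase of one player and a sale of another, or an outside trade of a single player. Say that two trades *interact* if they are complements or substitutes.

***Corollary 7:*** Every $\Gamma$-network has a nonempty core if and only if no type in $\Gamma$ has a purchase and a sale that are substitutes, and one of the following holds throughout $\Gamma$.

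1. No two purchases and no two sales are complements.
2. No two purchases and no two sales are substitutes.
3. No two purchases interact.
4. No two sales interact.

**Proof:** The $\Gamma$-networks are reduced and closed under taking variants, so we must decide when none of them has an odd walk. Each variable of a walk is a purchase on one side and a sale on the other. The walk therefore has as many pairs of purchases as pairs of sales. Under the stated conditions, the number of pairs labeled substitutes is even in case 1 and zero in the other cases.

Conversely, if a purchase and a sale of some type are substitutes, a ring of three such players has an odd walk. If 1-4 all fail, then some pair of purchases and some pair of sales admit opposite labels. Two players who trade these pairs with each other have an odd walk. Q.E.D.

Thus there are exactly four maximal domains. The first is the fully substitutable domain of Hatfield, Kominers, Nichifor, Ostrovsky and Westkamp [2013], who proved that it is maximal for equilibrium. The second consists of the supermodular types; compare Rostek and Yoder [2020]. The last two allow any mixture of complements and substitutes on one side of each player.

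## 7. Other Integer Games and the k-Core

Theorem 1 is false if the variables can take three values. Let the players be the nodes of a triangle, with an integer variable worth 1 per unit on each edge. A player with edges $e$ and $e'$ has the constraints

$$x_e+x_{e'}\le3,\qquad x_e\le2x_{e'},\qquad x_{e'}\le2x_e.$$

These define an integral polytope with vertices $(0,0)$, $(1,2)$ and $(2,1)$. We have $v(N)=4$ and $v_P=9/2$. Every lift is a union of cycles, and a zero on one edge forces zeros around its cycle. A coalition thus earns only from the cycles it contains entirely. Dividing the worth of each cycle equally among its nodes gives a core allocation.

Nor does the size of the gap carry over to the core. The *$k$-core*, as used by Gamble and Pazgal, is the set of $w$ with $w(N)=v(N)$ and $k\,w(S)\ge v(S)$ for all proper coalitions $S$. The following bound is a direct application of the correlated rounding of Kleinberg and Tardos [2002].

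***Proposition 8:*** Suppose that the objective $cx$ is linear, each $R_i$ is closed downward, and $|N_j|\le r$ for all $j$. Then the $r$-core is nonempty.

**Proof:** By duality it suffices to show that $\sum_S\gamma_Sv(S)\le r\,v(N)$ whenever $\gamma\ge0$ and $\sum_{S\ni i}\gamma_S=1$ for all $i$. Let $x(S)$ be optimal for $S$. We may assume that it uses no variable with $c_j<0$.

Give each $S$ with $\gamma_S>0$ an independent exponential clock of rate $\gamma_S$. Each player joins the coalition whose clock rings first among those containing that player. Put $x_j=1$ if all members of $N_j$ join one coalition $S$ with $x_j(S)=1$. By downward closure, $x$ is feasible for $N$.

The coalitions meeting $N_j$ have total rate at most $r$. So if $x_j(S)=1$, all members of $N_j$ join $S$ with probability at least $\gamma_S/r$. The expected value of $cx$ is therefore at least $\sum_S\gamma_Sv(S)/r$. Q.E.D.

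In the $m\times m$ version of the example of Section 3 we have $v_P/v(N)=m$, while every lift has a nonempty 2-core. Thus, for classes of 0-1 games closed under lifts, exact stability requires an exact relaxation, but approximate stability is possible even when the gap is unbounded.
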